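\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\av}[1]{\langle #1\rangle}

\title{How Far the Center Can Move in Radial Monotonicity\\ for LRU Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stationary LRU cache of capacity $C$ serving independent requests
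for $N>C$ items, and put $\Lambda=\log\frac{N}{N-C}$. Long proved that the
miss rate decreases along rays from the uniform popularity vector. Hence, for
$0<\gamma<1$, the vectors whose miss rate is at least $1-\gamma$ times the
uniform one form a star-shaped set. We determine how far its center can be
moved. For all $N$, $C$ and $\gamma$, the supremal total variation distance
from uniform to a center has order $\min\{1,\sqrt{\gamma/\Lambda}\}$. When
$\gamma\Lambda\to\infty$, it is $(1+o(1))\sqrt{\gamma/\Lambda}$. The proof
matches an exact gradient inequality with an explicit construction. As a
consequence, adding requests for every item can reduce the number of misses
per unit time. As $\Lambda\to\infty$, this first becomes possible when the
added rates differ by a factor $1+(4+o(1))/\sqrt\Lambda$. We also show that,
in the worst case over $N$, the Fill--Holst majorization inequality fails by a
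factor $(1+o(1))\log C$ as $C\to\infty$.
\end{abstract}

\section{Introduction}

In the independent reference model, a cache receives independent requests
drawn from a popularity vector $p$ on $N$ items. The least-recently-used rule
(LRU) with capacity $C$ stores the last $C$ distinct items requested. Its
stationary miss rate $M_C(p)$ is also the probability that a move-to-front
search passes position $C$. Flajolet, Gardy and Thimonier \cite{FGT} give an
exact expression for it. Fagin \cite{Fagin} and Che, Tung and Wang \cite{Che}
approximate it by treating the age of the oldest cached item as deterministic.

Fill and Holst \cite{FillHolst} conjectured that $M_C(q)\le M_C(p)$ whenever
$q$ majorizes $p$. Hildebrand \cite{Hildebrand} refuted this while confirming
some of its consequences, and Vanichpun and Makowski \cite{VM} gave further
counterexamples. Long \cite{Long} recently proved the inequality when $p$ lies
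on the segment from the uniform vector $u$ to $q$. In other words, mixing
uniform noise into the requests never helps LRU.

We ask how accurately uniform the noise has to be. Since $u$ is the only
maximizer of $M_C$, rays from any other center lose monotonicity somewhere.
The question is whether this loss stays confined to vectors that perform
almost as badly as $u$. It has a geometric form. Long's theorem makes every
superlevel set of $M_C$ star-shaped about $u$. Were these sets convex, each of
their points would be a center, and the Fill--Holst inequality would follow by
symmetry. The set of centers therefore measures how much of the gap between
the theorem and the false conjecture can be closed.

We find the radius of this set up to absolute constants, at every level and
for every cache size. For nearly full caches we find the exact leading
constant. The radius is always positive, so the radial theorem can be
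strengthened. At a fixed level, however, it tends to zero as $C/N\to1$, even
when the miss rate at that level is a tiny fraction of the uniform one. No
fixed tolerance works for all caches.

The positive half starts from Long's formula for the occupancy Jacobian. We
bound two quadratic forms of its kernel and obtain a lower bound for the
derivative of the miss intensity in every positive direction. The negative
half uses two classes of items that share the uncached positions about
equally, so that a slight bias in the noise decides which class is left out.
The approximation of \cite{Fagin,Che} suggested this example, but every
estimate below concerns the exact model. We also borrow two standard
viewpoints from survey sampling. The recency order is a successive sample, and
conditioning on a threshold age turns it into a rejective sample; see
\cite{Hajek,Yu} for these designs.

After the main proof we treat added background traffic and the size of the
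reversals along off-center rays. An appendix determines the asymptotically
largest violation of the Fill--Holst inequality.

\section{Setup and main results}

Throughout, $1\le C<N$, logarithms are natural, and
\[
 k=N-C,\qquad \Lambda=\log(N/k).
\]
Let $\Delta_N^\circ$ be the open probability simplex, $u$ its uniform vector,
and $\TV(p,q)=\frac12\|p-q\|_1$. For $x\in\R^N$ and $S\subseteq[N]$, write
$x_S=\sum_{i\in S}x_i$ and $\bar x=x_{[N]}/N$.

Suppose that the items are requested by independent Poisson streams with rates
$\lambda\in\R^N_{>0}$. In stationarity their ages $A_i$, the times since their
last requests, are independent exponentials with rates $\lambda_i$. The
uncached set $R$ consists of the $k$ oldest items. The mean number of misses
per unit time is
\[
 F(\lambda)=\E\lambda_R .
\]
This function is smooth, symmetric and homogeneous of degree one, and it
equals $M_C$ on $\Delta_N^\circ$. Define the \emph{gain}
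\[
 \Gamma(\lambda)=1-\frac{F(\lambda)}{k\bar\lambda}.
\]
On the simplex, $\Gamma(p)=1-M_C(p)/M_C(u)$. For $0<\gamma<1$, let
\begin{align*}
 \Omega_\gamma&=\{p\in\Delta_N^\circ:\Gamma(p)\le\gamma\},\\
 \cK_\gamma&=\{v\in\Omega_\gamma:[v,p]\subseteq\Omega_\gamma
              \text{ for every }p\in\Omega_\gamma\},\\
 \rho_{N,C}(\gamma)&=\sup\{\TV(v,u):v\in\cK_\gamma\}.
\end{align*}
We call the elements of $\cK_\gamma$ \emph{centers}. By
\cite[Theorem~2.1]{Long}, $u$ is a center.

\begin{theorem}[Radius of the set of centers]\label{thm:radius}
There are absolute constants $c_1,c_2>0$ such that, for all $1\le C<N$ and
$0<\gamma<1$,
\[
 c_1\min\{1,\sqrt{\gamma/\Lambda}\}\le\rho_{N,C}(\gamma)
 \le c_2\min\{1,\sqrt{\gamma/\Lambda}\}.
\]
Along every sequence of parameters with $\gamma\Lambda\to\infty$,
\[
 \rho_{N,C}(\gamma)=(1+o(1))\sqrt{\gamma/\Lambda}.
\]
\end{theorem}

For comparison, $F(p)\ge k\min_i p_i$, so $\Omega_\gamma$ contains
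$(1-\gamma)u+\gamma e_1$. This vector is at distance at least $\gamma/2$ from
$u$. Thus the centers contract to $u$ as $\Lambda\to\infty$, although
$\Omega_\gamma$ does not when $\gamma$ is fixed.

The leading constant comes from a test that applies to individual vectors. Let
$\osc_n(v)$ be the mean of the $n$ largest entries of $Nv$ minus the mean of
its $n$ smallest entries.

\begin{theorem}[Sharp oscillation threshold]\label{thm:threshold}
For each $\eta\in(0,1)$ there is $\sigma_0$ such that the following hold
whenever $\sigma:=\sqrt{\gamma\Lambda}\ge\sigma_0$ and $v\in\Delta_N^\circ$.
\begin{enumerate}
\item[(i)] If $\osc_1(v)\le(4-\eta)\sqrt{\gamma/\Lambda}$, then
$v\in\cK_\gamma$. Moreover, along every ray from $v$, the miss rate has
strictly negative derivative outside $\Omega_\gamma$.
\item[(ii)] If $\osc_n(v)\ge(4+\eta)\sqrt{\gamma/\Lambda}$ for
$n=\lceil Ne^{-\sigma}\rceil$, then $v\notin\cK_\gamma$.
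\end{enumerate}
\end{theorem}

For a positive vector $w$, write $K(w)=\max_iw_i/\min_iw_i$.

\begin{corollary}[More requests, fewer misses]\label{cor:traffic}
Fix $\eta\in(0,1)$ and let $\Lambda$ be sufficiently large. If
$w\in\R^N_{>0}$ and $K(w)\le1+(4-\eta)/\sqrt\Lambda$, then
$F(\lambda+w)>F(\lambda)$ for every $\lambda\in\R^N_{>0}$. On the other hand,
there are $\lambda,w\in\R^N_{>0}$ with
\[
 K(w)\le1+(4+\eta)/\sqrt\Lambda
 \qquad\text{and}\qquad F(\lambda+w)<F(\lambda).
\]
\end{corollary}

The next two results bound the damage when monotonicity fails.

\begin{theorem}[Reversals along off-center rays]\label{thm:reversal}
If $v,q\in\Delta_N^\circ$ and $p\in[v,q]$, then $M_C(q)\le K(v)M_C(p)$.
Conversely, fix $K>1$ and $\eta\in(0,1)$. Whenever $\Lambda$ is sufficiently
large, there are such $v,p,q$ for which $K(v)=K$, the vector $q$ majorizes
$p$, both gains exceed $1-\eta$, and $M_C(q)\ge(K-\eta)M_C(p)$.
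\end{theorem}

\begin{theorem}[Largest Fill--Holst violation]\label{thm:FH}
Let $\Theta_C$ be the supremum of $M_C(q)/M_C(p)$ over all $N>C$ and all
$p,q\in\Delta_N^\circ$ such that $q$ majorizes $p$. Then
$\Theta_C\le1+\sum_{j=1}^C1/j$, and $\Theta_C=(1+o(1))\log C$ as $C\to\infty$.
\end{theorem}

All our centers come from one inequality, which holds without asymptotics.

\begin{theorem}[Gradient inequality]\label{thm:gradient}
For all $\lambda,w\in\R^N_{>0}$, with $R$ sampled under the rates $\lambda$,
\[
 w\cdot\nabla F(\lambda)\ge\E w_R-\frac{k\Lambda+1}{4}
 \Bigl(\sqrt{\max w}-\sqrt{\min w}\Bigr)^2 .
\]
\end{theorem}

\section{Residual means}\label{sec:residual}

List the items as $I_1,\dots,I_N$ from youngest to oldest. Put
\[
 R_r=\{I_{r+1},\dots,I_N\},\qquad J=I_C,\qquad T=A_J,
\]
so that $R=R_C$. Let $\cF_r$ be generated by $I_1,\dots,I_r$. By
memorylessness, $I_{r+1}$ is drawn from $R_r$ with probability proportional to
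its rate. Given the whole order, the gaps between successive ages are
exponential with rates $\lambda_{R_0},\lambda_{R_1},\dots$. Hence
\begin{equation}\label{eq:T}
 \E[T\mid I_1,\dots,I_N]=\sum_{r=0}^{C-1}\frac1{\lambda_{R_r}}.
\end{equation}

Write $\av f_r$ for the average of $f\in\R^N$ over $R_r$, and set
\[
 \mu_r=\av\lambda_r,\qquad d_r=\av{(\lambda-\mu_r)^2}_r^{1/2},
 \qquad a_r=\frac1{N-r-1}.
\]
Sums over $r$ run from $0$ to $C-1$. Since $\frac23x\le\log(1+x)\le x$ on
$[0,1]$,
\begin{equation}\label{eq:harmonic}
 \max\{\Lambda,1/k\}\le\sum_ra_r\le\tfrac32\Lambda.
\end{equation}

\begin{lemma}[Drift of residual means]\label{lem:drift}
Let $\bar\lambda=1$ and $\Gamma=\Gamma(\lambda)$. Then $(\mu_r)_{r\le C}$ is a
supermartingale, and
\begin{equation}\label{eq:gain}
 \Gamma=1-\E\mu_C=\sum_ra_r\E\frac{d_r^2}{\mu_r}.
\end{equation}
If $s\in[-1,1]^N$ and $\bar s=0$, then
\begin{equation}\label{eq:bias}
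 |\E s_R|/k\le4\sqrt{\Gamma\Lambda}+2\Gamma.
\end{equation}
\end{lemma}

\begin{proof}
Deleting one item gives $\av f_{r+1}-\av f_r=a_r(\av f_r-f_{I_{r+1}})$. Thus
\begin{equation}\label{eq:drift}
 \E[\av f_{r+1}-\av f_r\mid\cF_r]
 =-\frac{a_r}{\mu_r}\av{f(\lambda-\mu_r)}_r .
\end{equation}
The choice $f=\lambda$ proves the first two claims.

Put $S=\sum_ra_r\E d_r$. Cauchy--Schwarz, \eqref{eq:gain} and
\eqref{eq:harmonic} give
$S^2\le\Gamma\sum_ra_r\E\mu_r\le\frac32\Gamma\Lambda$. Also,
\[
 \E[|\mu_{r+1}-\mu_r|\mid\cF_r]
 =\frac{a_r}{\mu_r}\av{\lambda|\lambda-\mu_r|}_r
 \le a_r\Bigl(\frac{d_r^2}{\mu_r}+d_r\Bigr),
\]
so $\sum_r\E|\mu_{r+1}-\mu_r|\le\Gamma+S$. Since $\av s_0=0$, summation by
parts gives
\[
 \av s_C=\av s_C(1-\mu_C)+\sum_r\av s_{r+1}(\mu_{r+1}-\mu_r)
 +\sum_r\mu_r(\av s_{r+1}-\av s_r).
\]
The first two terms each have expectation at most $\Gamma+S$ in absolute
value. By \eqref{eq:drift}, the corresponding bound for the third is $S$. The
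total $3S+2\Gamma$ is at most the right side of \eqref{eq:bias}.
\end{proof}

\section{The gradient inequality}

Let $Y_t=\{l:A_l<t\}$. For $i\ne j$, define
\[
 G_{ij}=G_{ji}=\int_0^\infty te^{-(\lambda_i+\lambda_j)t}\,
 \Pp\bigl(|Y_t\setminus\{i,j\}|=C-1\bigr)\dd t .
\]
Long's sensitivity formula \cite[Lemma~A.1]{Long} states that
$\partial\Pp(j\in R)/\partial\lambda_i=\lambda_jG_{ij}$ for $i\ne j$. Together
with $\sum_j\Pp(j\in R)=k$, it yields
\begin{equation}\label{eq:partial}
 \partial_iF=\Pp(i\in R)+\sum_{j\ne i}\lambda_j(\lambda_j-\lambda_i)G_{ij}.
\end{equation}
Conditioning on $A_j$ gives the interpretation
\begin{equation}\label{eq:G}
 \lambda_jG_{ij}=\E\bigl[T\,\one_{\{J=j,\ i\in R\}}\bigr].
\end{equation}

\begin{lemma}[Two quadratic forms]\label{lem:forms}
For every $s\in[-1,1]^N$, with sums over ordered pairs,
\[
 \sum_{i\ne j}\lambda_i\lambda_jG_{ij}\le k\Lambda,
 \qquad
 \sum_{i\ne j}s_is_j\lambda_i\lambda_jG_{ij}\ge-1.
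\]
\end{lemma}

\begin{proof}
By \eqref{eq:G}, the first sum is $\E[T\lambda_R]$. By \eqref{eq:T} and the
supermartingale property,
\[
 \E[T\lambda_R]=\sum_r\frac{k}{N-r}\,\E\frac{\mu_C}{\mu_r}
 \le k\sum_{m=k+1}^N\frac1m\le k\Lambda.
\]

For the second sum, put $\omega_i=\omega_i(t)=(e^{\lambda_it}-1)^{-1}$, the
odds against $i\in Y_t$. Independence gives
\[
 G_{ij}=\int_0^\infty t\,\omega_i\omega_j\,
 \Pp(i,j\in Y_t,\ |Y_t|=C+1)\dd t .
\]
Apply $\sum_{i\ne j}b_ib_j\ge-\sum_ib_i^2$ to
$b_i=s_i\lambda_i\omega_i\one_{\{i\in Y_t\}}$, and then use
$t\lambda_i\omega_i\le1$. The second sum is at least
\[
 -\sum_i\int_0^\infty\lambda_i\omega_i\Pp(i\in Y_t,\ |Y_t|=C+1)\dd t
 =-\sum_i\int_0^\infty\lambda_i\Pp(i\notin Y_t,\ |Y_t|=C)\dd t .
\]
The $i$th integral on the right is $\Pp(I_{C+1}=i)$, and these sum to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
Define $a,b$ by $a+b=\sqrt{\max w}$ and $a-b=\sqrt{\min w}$. Then
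$w_i=a^2+b^2+2abs_i$ for some $s\in[-1,1]^N$. Put
\[
 V=\sum_{i<j}G_{ij}(\lambda_j-\lambda_i)^2,\qquad
 W=\sum_{i<j}G_{ij}(s_i\lambda_j-s_j\lambda_i)^2 .
\]
Expanding the squares and applying Lemma~\ref{lem:forms},
\[
 W\le V+\sum_{i\ne j}(1-s_is_j)\lambda_i\lambda_jG_{ij}\le V+k\Lambda+1.
\]
Now \eqref{eq:partial} gives
\begin{align*}
 w\cdot\nabla F-\E w_R
 &=\sum_{i<j}G_{ij}(\lambda_j-\lambda_i)(w_i\lambda_j-w_j\lambda_i)\\
 &=(a^2+b^2)V+2ab\sum_{i<j}G_{ij}(\lambda_j-\lambda_i)
   (s_i\lambda_j-s_j\lambda_i)\\
 &\ge(a^2+b^2)V-a^2V-b^2W\ \ge\ -b^2(k\Lambda+1).\qedhere
\end{align*}
\end{proof}

\section{Sufficient conditions for a center}

\begin{lemma}[Differential criterion]\label{lem:criterion}
Let $v\in\Delta_N^\circ$ and $w=Nv$. Suppose that
$w\cdot\nabla F(\lambda)>F(\lambda)$ whenever $\bar\lambda=1$ and
$\Gamma(\lambda)>\gamma$. Then the miss rate has negative derivative along
rays from $v$ outside $\Omega_\gamma$, and $v\in\cK_\gamma$.
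\end{lemma}

\begin{proof}
By Euler's identity, the hypothesis reads
$(\lambda-w)\cdot\nabla F(\lambda)<0$. This is the first claim. Given
$p\in\Omega_\gamma$, let $\lambda$ minimize $F$ on $[w,Np]$. If
$\Gamma(\lambda)>\gamma$, then $\lambda\ne Np$, and the strict inequality also
forces $\lambda\ne w$. So $\lambda$ is an interior minimum with nonzero
derivative, which is impossible.
\end{proof}

By Theorem~\ref{thm:gradient}, the criterion holds provided that
\begin{equation}\label{eq:sufficient}
 1-\frac{\E w_R}{k}+\frac{\Lambda+1/k}{4}
 \Bigl(\sqrt{\max w}-\sqrt{\min w}\Bigr)^2<\Gamma(\lambda)
 \qquad\text{whenever }\Gamma(\lambda)>\gamma.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(i)]
Let $\delta=(4-\eta)\sqrt{\gamma/\Lambda}=(4-\eta)\gamma/\sigma$, which is
less than one for large $\sigma$. All entries of $w$ are at least $1-\delta$.
The left side of \eqref{eq:sufficient} is therefore at most
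\[
 \delta+\frac{(\Lambda+1)\delta^2}{16(1-\delta)}
 =\gamma\Bigl(\frac{(4-\eta)^2}{16}+O(1/\sigma)\Bigr),
\]
where we used $\Lambda\ge\sigma^2$. For large $\sigma$ this is below $\gamma$.
\end{proof}

\begin{lemma}[A box of centers]\label{lem:box}
For all $N,C,\gamma$, put
$\varepsilon=\frac18\min\{1,\sqrt{\gamma/\Lambda}\}$. Every
$v\in\Delta_N^\circ$ with $\max_i|Nv_i-1|\le\varepsilon$ belongs to
$\cK_\gamma$.
\end{lemma}

\begin{proof}
Write $w=\one+\varepsilon s$, and note that
$(\sqrt{1+\varepsilon}-\sqrt{1-\varepsilon})^2\le2\varepsilon^2$. Suppose
$\Gamma=\Gamma(\lambda)>\gamma$. By \eqref{eq:bias} and \eqref{eq:harmonic},
the left side of \eqref{eq:sufficient} is at most
\[
 4\varepsilon\sqrt{\Gamma\Lambda}+2\varepsilon\Gamma
 +\tfrac54\Lambda\varepsilon^2
 \le\bigl(\tfrac12+\tfrac14+\tfrac5{256}\bigr)\Gamma<\Gamma.\qedhere
\]
\end{proof}

\section{A three-class construction}\label{sec:construction}

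We begin with two elementary facts. First, the centers of a star-shaped set
form a convex set, a classical observation of Brunn \cite{Brunn}. Indeed, if
$v,v'\in\cK_\gamma$ and $p\in\Omega_\gamma$, then joining $v$ to each point of
$[v',p]$ shows that the whole triangle lies in $\Omega_\gamma$. Since
$\cK_\gamma$ is also invariant under permutations, \emph{averaging a block of
coordinates of a center gives another center}.

Second, suppose that $n\ge k$ items have a common rate $\beta$, and let $i$ be
any other item. If $i\in R$, then at least $n-k+1$ of those items are younger
than $i$. By memorylessness,
\begin{equation}\label{eq:race}
 \Pp(i\in R)\le\prod_{m=k}^n\frac{m}{m+\lambda_i/\beta}.
\end{equation}

For the rest of this section, limits are taken along a sequence of parameters
with $\sigma=\sqrt{\gamma\Lambda}\to\infty$. Note that $\Lambda\ge\sigma^2$.
No assumption is made on $k$. Put $\ell=\Lambda-2\sigma$, and partition $[N]$
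into classes $\cA,\cB,\cZ$ with
\[
 |\cA|=\lceil ke^{\ell-\sigma}\rceil,\qquad
 |\cB|=\lceil ke^{\ell+\sigma}\rceil=\lceil Ne^{-\sigma}\rceil=n.
\]
Then $k=o(|\cA|)$ and $|\cA|\le n=o(N)$.

\begin{lemma}[Two competing classes]\label{lem:classes}
Fix $h\ge0$ and $\kappa>1$, and put $t=h\Lambda/(4\kappa\sigma)$. Suppose the
rate vector $y$ equals $\alpha$ on $\cA$, equals $\beta$ on $\cB$, and is at
least $\beta+\sigma^2/2$ on $\cZ$, where
\[
 \beta=\ell+t+\sigma+O(1),\qquad \beta-\alpha=2\sigma+h.
\]
Then
\[
 \frac{F(y)}k=\ell+t-\sigma\tanh\Bigl(\frac h2-\frac h{4\kappa}\Bigr)
 +o(\sigma).
\]
\end{lemma}

\begin{proof}
We have $\alpha\sim\beta\sim\ell\sim\Lambda$. Let $X_\cA=|R\cap\cA|$ and
$X_\cB=|R\cap\cB|$. Then
\begin{equation}\label{eq:split}
 F(y)=k\beta-(2\sigma+h)\E X_\cA+\sum_{i\in\cZ}(y_i-\beta)\Pp(i\in R).
\end{equation}

\emph{Step 1: the third class is negligible.}
Let $P(\xi)=\prod_{m=k+1}^{n+1}(1+\xi/m)$ and $\xi_0=\sigma^2/(2\beta)$. For
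$i\in\cZ$, write $y_i=\beta(1+\xi)$ with $\xi\ge\xi_0$. Applied to $\cB$, the
bound \eqref{eq:race} gives $\Pp(i\in R)\le k/((n+1)P(\xi))$. Eventually
$\xi_0\le1$, so $1+\xi_0/m\ge(1+1/m)^{\xi_0}$, and then
\[
 P(\xi_0)\ge\Bigl(\frac{n+2}{k+1}\Bigr)^{\xi_0}
 \ge\Bigl(\frac{e^{\ell+\sigma}}2\Bigr)^{\xi_0}\ge e^{\sigma^2/3}.
\]
The polynomial $(P(\xi)-1)/\xi$ has nonnegative coefficients. Hence
$\xi/P(\xi)\le\xi_0/(P(\xi_0)-1)$ for all $\xi\ge\xi_0$. Since
$N/n\le e^\sigma$,
\begin{equation}\label{eq:Z}
 \sum_{i\in\cZ}(y_i-\beta)\Pp(i\in R)
 \le ke^\sigma\frac{\sigma^2/2}{e^{\sigma^2/3}-1}=o(k).
\end{equation}
In particular, $\E(X_\cA+X_\cB)=k-o(k)$.

\emph{Step 2: the threshold age.}
Put $\tau=\ell/(\ell+t)$. Then $\sigma(1-\tau)\to h/(4\kappa)$, so
\[
 \alpha\tau=\ell-\sigma+O(1),\qquad \beta\tau=\ell+\sigma+O(1).
\]
The expected number of ages exceeding $\tau$ thus has order $k$ in each of
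$\cA$ and $\cB$. In $\cZ$ it is $O(ke^{\sigma-\sigma^2\tau/2})=o(k)$.

Let $U(s)$ count all ages exceeding $s$, so that $T>s$ exactly when $U(s)>k$.
There is a constant $c>0$ such that, for each fixed $b>0$, eventually
\[
 \E U(\tau+b/\beta)\le c^{-1}ke^{-b/2},\qquad
 \E U(\tau-b/\beta)\ge cke^b.
\]
Apply Markov's inequality to the first count. Apply Chebyshev's inequality to
the second, whose variance is at most its mean. It follows that
$\beta(T-\tau)$ is bounded in probability. Since $\sigma=o(\beta)$, we obtain
$T\to1$ and $\sigma(1-T)\to h/(4\kappa)$ in probability. Put
$\omega_\cA=(e^{\alpha T}-1)^{-1}$ and $\omega_\cB=(e^{\beta T}-1)^{-1}$. Then
\begin{equation}\label{eq:odds}
 Q:=\frac{|\cB|\,\omega_\cB}{|\cA|\,\omega_\cA}
 =(1+o_{\Pp}(1))\,e^{2\sigma-(2\sigma+h)T}
 \longrightarrow e^{-h+h/(2\kappa)}\quad\text{in probability}.
\end{equation}

\emph{Step 3: sharing the uncached positions.}
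Given $(J,T)$, the set $R$ is a $k$-subset of $[N]\setminus\{J\}$ with
probability proportional to $\prod_{i\in R}(e^{y_iT}-1)^{-1}$. Replacing a
member from $\cB$ by a nonmember from $\cA$ multiplies this weight by
$\omega_\cA/\omega_\cB$. Summing over all such exchanges gives
\[
 \omega_\cA\,\E\bigl[X_\cB(|\cA\setminus\{J\}|-X_\cA)\bigm|J,T\bigr]
 =\omega_\cB\,\E\bigl[X_\cA(|\cB\setminus\{J\}|-X_\cB)\bigm|J,T\bigr].
\]
Both counts are at most $k=o(|\cA|)$. Therefore
\[
 \E[X_\cB\mid J,T]=(1+o(1))\,Q\,\E[X_\cA\mid J,T],
\]
uniformly in $(J,T)$. Step~1, \eqref{eq:odds} and bounded convergence now give
\[
 \frac{\E X_\cA}k\longrightarrow\frac1{1+e^{-h+h/(2\kappa)}}
 =\frac12+\frac12\tanh\Bigl(\frac h2-\frac h{4\kappa}\Bigr).
\]
Substitute this and \eqref{eq:Z} into \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(ii)]
Put $\kappa=1+\eta/4$ and
$\delta=4\kappa\sigma/\Lambda=(4+\eta)\sqrt{\gamma/\Lambda}$. If the claim is
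false, there is a sequence with $\sigma\to\infty$ and centers satisfying
$\osc_n\ge\delta$. Average the $n$ largest coordinates, average the $n$
smallest, and then move toward $u$ as necessary. This gives a center $v$ for
which $w=Nv$ has $\max w-\min w=\delta$ and attains each extreme at least $n$
times. Choose $\cA$ among the minimal coordinates and $\cB$ among the maximal
ones.

Since $\kappa>1$, we have $\frac12-\frac1{4\kappa}>\frac1{4\kappa}$. We can
therefore fix a small $h_0>0$, and then $\varepsilon>0$, such that
\begin{equation}\label{eq:choice}
 \varepsilon+\frac{h_0}{4\kappa}
 <\tanh\Bigl(\frac{h_0}2-\frac{h_0}{4\kappa}\Bigr).
\end{equation}
Let $x$ equal $\ell-\sigma$ on $\cA$, $\ell+\sigma$ on $\cB$, and $z$ on
$\cZ$, where $z$ is determined by
\[
 \bar x=\frac{\ell-\varepsilon\sigma}{1-\gamma}.
\]
This mean is at least
$(1+\gamma)(\ell-\varepsilon\sigma)=\ell+\sigma^2-O(\sigma)$. It eventually
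exceeds the rates on $\cA$ and $\cB$, so
$z\ge\bar x\ge\ell+\sigma^2-O(\sigma)$.

For $h\in\{0,h_0\}$, put $t=h/\delta$ and $y=x+tw$. Because $|tw_i-t|\le h$
for all $i$, Lemma~\ref{lem:classes} applies. Using $\bar y=\bar x+t$ and
$\gamma t=h\sigma/(4\kappa)$, we get
\[
 \frac{F(y)}k-(1-\gamma)\bar y
 =\sigma\Bigl[\varepsilon+\frac h{4\kappa}
 -\tanh\Bigl(\frac h2-\frac h{4\kappa}\Bigr)+o(1)\Bigr].
\]
This is eventually positive for $h=0$, and by \eqref{eq:choice} it is
eventually negative for $h=h_0$. Thus the normalization $q$ of $x$ lies in
$\Omega_\gamma$, while the normalization of $x+(h_0/\delta)w$ does not. The
latter point belongs to $[v,q]$, contradicting $v\in\cK_\gamma$.
\end{proof}

\section{The radius of the set of centers}

One more estimate is needed for bounded $\gamma\Lambda$.

\begin{lemma}[A nonasymptotic outer bound]\label{lem:outer}
Every $v\in\cK_\gamma$ satisfies
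$\TV(v,u)\le\max\{18\gamma,\sqrt{54\gamma/\Lambda}\}$.
\end{lemma}

\begin{proof}
Let $\cB$ index the $\lfloor N/2\rfloor$ largest entries of $w=Nv$. Average
$w$ over $\cB$ and over its complement. Call the result $\lambda$, and let
$\delta$ be the gap between its two values. Then $\lambda/N$ is a center, so
$\Gamma(\lambda)\le\gamma$. If $m$ separates the two blocks of $w$, then
\[
 \TV(v,u)=\frac1{2N}\sum_i|w_i-1|\le\frac1N\sum_i|w_i-m|\le\delta.
\]
It remains to bound $\delta$, and we may assume $\delta>18\gamma$.

Realize the ages as $E_i/\lambda_i$ with independent unit exponentials $E_i$.
Let $f_r$ be the fraction of $R_r$ lying in $\cB$, and let $f_r^*$ be the same
fraction for the ages $E_i$. Members of $\cB$ can only move toward the front
when $E_i$ is replaced by $E_i/\lambda_i$, so $f_r\le f_r^*$. Since
$\mu_r=1+\delta(f_r-f_0)$, Lemma~\ref{lem:drift} gives
\[
 \E|f_r-f_r^*|=f_0-\E f_r=\frac{1-\E\mu_r}{\delta}
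 \le\frac\gamma\delta<\frac1{18}.
\]
For $r<C$ we have $N-r\ge2$, and $\frac13\le f_0\le\frac12$. The
hypergeometric law of $(N-r)f_r^*$ gives
\[
 \E f_r^*(1-f_r^*)=\frac{N-r-1}{N-r}\cdot\frac N{N-1}\,f_0(1-f_0)\ge\frac19.
\]
Hence $\E f_r(1-f_r)\ge\frac1{18}$. Finally, $d_r^2=\delta^2f_r(1-f_r)$ and
$\mu_r\le1/f_0\le3$. So \eqref{eq:gain} and \eqref{eq:harmonic} yield
$\gamma\ge\Lambda\delta^2/54$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
For the lower bounds, let $Nv$ have $\lfloor N/2\rfloor$ entries equal to each
of $1\pm\varepsilon$, and one entry equal to $1$ if $N$ is odd. Then
$\osc_1(v)=2\varepsilon$ and
$\TV(v,u)=\varepsilon\lfloor N/2\rfloor/N\ge\varepsilon/3$.
Lemma~\ref{lem:box} gives $c_1=1/24$. When $\sigma\to\infty$, also
$N\to\infty$, and Theorem~\ref{thm:threshold}(i) allows
$\varepsilon=(2-o(1))\sqrt{\gamma/\Lambda}$. This is the asymptotic lower
bound.

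For the asymptotic upper bound, take $v\in\cK_\gamma$ and put
$\delta=\osc_n(v)$, with $n=\lceil Ne^{-\sigma}\rceil$. Obtain $v'$ by
averaging the top $n$ coordinates and, separately, the bottom $n$. The entries
of $Nv'$ lie in an interval of length $\delta$, so their standard deviation is
at most $\delta/2$. Thus $\TV(v',u)\le\delta/4$.

No entry in the top block of $Nv$ is more than $\delta$ below that block's
mean. The absolute deviations in the block therefore sum to at most
$2n\delta$. The bottom block is symmetric, so $\TV(v,v')\le2n\delta/N$. By
Theorem~\ref{thm:threshold}(ii),
\[
 \TV(v,u)\le\Bigl(\frac14+\frac{2n}N\Bigr)\delta
 \le(1+o(1))\sqrt{\gamma/\Lambda}.
\]

In particular, $\rho_{N,C}(\gamma)\le2\sqrt{\gamma/\Lambda}$ once $\sigma$
exceeds an absolute constant. For smaller $\sigma$, use Lemma~\ref{lem:outer}
and $\gamma=\sigma\sqrt{\gamma/\Lambda}$. Together with
$\rho_{N,C}(\gamma)\le1$, this gives $c_2$.
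\end{proof}

\section{Background traffic and miss-rate reversals}

\begin{proof}[Proof of Corollary~\ref{cor:traffic}]
Theorem~\ref{thm:gradient} implies that, everywhere,
\[
 w\cdot\nabla F\ge k\min w\,
 \Bigl(1-\frac{\Lambda+1}4\bigl(\sqrt{K(w)}-1\bigr)^2\Bigr).
\]
Under the first hypothesis this is positive for large $\Lambda$.

For the second assertion, take $w$ of mean one with $\lfloor N/2\rfloor$
entries equal to each of $1\pm(2+\eta/4)/\sqrt\Lambda$. It satisfies the
stated bound on $K(w)$ for large $\Lambda$. It suffices to find a point where
$w\cdot\nabla F<0$, since $w$ can then be scaled down.

Suppose there is none. Fix $\gamma<1$ with $\sqrt\gamma(4+\eta/2)>4+\eta/4$,
and put $w'=(1-\gamma)\one+\gamma w$. Theorem~\ref{thm:gradient} gives
$\one\cdot\nabla F\ge k$, so $w'\cdot\nabla F\ge(1-\gamma)k$. By
Lemma~\ref{lem:criterion}, $w'/N\in\cK_\gamma$. But
\[
 \osc_n(w'/N)=\gamma(4+\eta/2)/\sqrt\Lambda>(4+\eta/4)\sqrt{\gamma/\Lambda},
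\]
which contradicts Theorem~\ref{thm:threshold}(ii) for large $\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reversal}]
Write $p=\theta q+(1-\theta)v$, where we may assume $\theta<1$. Couple the
ages as $E_i/q_i$ and $E_i/p_i$, with uncached sets $R$ and $R'$ respectively.
If $i\in R\setminus R'$ and $j\in R'\setminus R$, then these two items change
order, so $p_i/q_i>p_j/q_j$. Hence $v_i/q_i>v_j/q_j$, and $q_i<K(v)q_j$.
Pairing the two set differences gives $q_R\le K(v)q_{R'}$. Also,
$K(v)v_{R'}\ge k/N\ge M_C(q)$, the last step by \eqref{eq:gain}. Therefore
\[
 K(v)M_C(p)=K(v)\,\E[\theta q_{R'}+(1-\theta)v_{R'}]\ge M_C(q).
\]

For the converse, fix $b\in(1,K)$ and $t>0$ with $b/(1+t)>K-\eta$. Put
$b'=(b+tK)/(1+t)>b$, and fix $c\in(b,b')$. Partition $[N]$ into $\cA,\cB,\cZ$
with $|\cA|=\lceil ke^{\Lambda/c}\rceil$ and $|\cB|=\lfloor N/2\rfloor$. On
these three classes, let $x$ take the values $1,b,z$ and let $w$ take the
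values $1,K,1$. Put $y=x+tw$, and let $q,p,v$ be the normalizations of
$x,y,w$.

For fixed $\zeta>0$ we have
$\prod_{m=k}^n\frac m{m+\zeta}=O((k/n)^\zeta)$. So, as $\Lambda\to\infty$,
\eqref{eq:race} gives
\begin{align*}
 \E|R\cap\cA|&=O(ke^{\Lambda/c-\Lambda/b})=o(k)&&\text{under }x,\\
 \E|R\cap\cB|&=O(ke^{\Lambda-b'\Lambda/c})=o(k)&&\text{under }y,
\end{align*}
uniformly in $z$. For fixed $N$ and $C$, it also gives
$\Pp(i\in R)=O(z^{-2})$ for $i\in\cZ$ under both vectors. Choosing $z$ large
enough in terms of $N$ and $C$, we obtain
\[
 F(x)/k\to b,\qquad F(y)/k\to1+t,\qquad \bar x\to\infty,\qquad
 \bar y/\bar x\to1.
\]
Thus $M_C(q)/M_C(p)\to b/(1+t)$, and both gains tend to one. For large $z$,
the vectors $p$ and $q$ are similarly ordered, with $q_i>p_i$ on the top class
$\cZ$ and $q_i<p_i$ elsewhere. Hence $q$ majorizes $p$.
\end{proof}

\section{Why the threshold is a square root}

The following heuristic is not used in the proofs, but it explains the
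parameters in Section~\ref{sec:construction}. Suppose that two classes with
rates near $\Lambda\pm\sigma$ share the uncached positions equally. Add
traffic at a small rate $t$ per item, with an extra $\delta t$ for the faster
class.

The threshold age falls by about $t/\Lambda$. This raises the log-odds that an
uncached item is fast by $2\sigma t/\Lambda$, while the extra traffic lowers
them by $\delta t$. The mean uncached rate therefore changes by about
\[
 t\Bigl(1+\frac{\sigma^2}\Lambda-\frac{\sigma\delta}2\Bigr).
\]
The term $\sigma^2/\Lambda$ corresponds to Long's positive square. It is
quadratic in the separation of the classes, whereas the effect of the bias is
linear. Staying in $\Omega_\gamma$ from its boundary requires a change of at
least $(1-\gamma)t$, which fails when
$\delta>2\gamma/\sigma+2\sigma/\Lambda$. The right side is smallest at
$\sigma=\sqrt{\gamma\Lambda}$, where it equals $4\sqrt{\gamma/\Lambda}$.

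\section{Further directions}

When $\gamma\Lambda$ stays bounded, Theorem~\ref{thm:radius} gives only the
order of the radius. In that range the third class of our construction need
not be negligible, and we have not determined the leading constant. One can
also ask for the largest reversal in Theorem~\ref{thm:reversal} when $K$ grows
with $C$. For majorizing pairs, the answer should pass from $K$ to the
logarithmic ceiling of Theorem~\ref{thm:FH}.

\appendix

\section{The largest violation of the Fill--Holst inequality}

Let $m(\lambda)$ be the sum of the $k$ smallest rates. This is the miss
intensity of the best static cache, and $F\ge m$. Distribution-free bounds for
LRU go back to Franaszek and Wagner \cite{FW}. Kumar, Levin, Naor and
Panigrahi \cite[Section~4 and Theorem~28]{KLNP} bound $F/m$ by a constant
times the square of a subset entropy, which gives $O(\log^2C)$ in the worst
case. They also show that the ratio can have order $\log C$. We need a sharper
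upper bound.

\begin{lemma}[Comparison with the static cache]\label{lem:static}
For every $\lambda\in\R^N_{>0}$, we have
$F(\lambda)\le\bigl(1+\sum_{j=1}^C1/j\bigr)m(\lambda)$.
\end{lemma}

\begin{proof}
By \eqref{eq:partial} and \eqref{eq:G}, $\partial_iF\le1+\E[T\lambda_J]$.
Suppose the remaining items have total rate $D$. The probability that the next
two are $a$ and then $b$ is $\lambda_a\lambda_b/(D(D-\lambda_a))$. So the
faster of two consecutive items is at least as likely to come first. It
follows that $\E[\lambda_{I_l}\mid\cF_r]$ is nonincreasing in $l>r$, and hence
$(C-r)\E[\lambda_J\mid\cF_r]\le\lambda_{R_r}$. By \eqref{eq:T},
\[
 \E[T\lambda_J]=\sum_r\E\frac{\lambda_J}{\lambda_{R_r}}
 \le\sum_{j=1}^C\frac1j.
\]
Now multiply the $k$ smallest rates by $s\in(0,1]$. As $s\to0$, these items
form $R$ with probability tending to one, so $F\to0$. Integrating the bound on
the partial derivatives over $s$ proves the lemma.
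\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FH}]
If $q$ majorizes $p$, then $m(q)\le m(p)\le M_C(p)$. Lemma~\ref{lem:static}
gives the upper bound.

For the lower bound, let $C\ge3$ and $N=2C-1$, so that $k=C-1$. Take
\[
 x=\bigl(z,\underbrace{1,\dots,1}_{C-2},
         \underbrace{1/C,\dots,1/C}_{C}\bigr),
\]
and obtain $y$ by averaging the first $C-1$ coordinates. Then $x$ majorizes
$y$, and the two vectors have the same sum. Call the last $C$ items slow.
Under $y$, the bound \eqref{eq:race} applied to the slow items shows that
every other item is uncached with probability $O(z^{-2})$. Thus
$\limsup_{z\to\infty}F(y)\le1$ for fixed $C$.

Under $x$, put $t=\log C-\log\log C$. Let $X$ count the rate-one items older
than $t$, and let $X'$ count the slow items younger than $t$. These are
binomial variables whose laws do not depend on $z$, each with mean
$(1+o(1))\log C$. If $T\le t$, at least $X$ rate-one items are uncached. If
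$T>t$, the cache holds at least $X'$ slow items, so at least $X'-2$ rate-one
items are uncached. By Chebyshev's inequality,
\[
 F(x)\ge\E\min\{X,X'-2\}=(1+o(1))\log C.
\]
Normalize $x$ and $y$, and let $z\to\infty$.
\end{proof}

\end{document}
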